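# Trading Peers for Knowledge in Minimal Peer Prediction Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal single-task peer prediction mechanism can be strictly truthful only if its designer knows something about the agents' beliefs. We ask how much. Suppose that signals take $m$ values, each with probability bounded away from zero, and that the parameters for which the peer truth serum is truthful contain a ball of radius $\gamma$. We count the payment functions needed so that every such belief model has a strictly truthful one. The peer truth serum needs $\Theta(\gamma^{-(m-1)})$. We show that when an agent is scored against $k$ peers, the optimal number is $\gamma^{-\lceil\lfloor m/2\rfloor/k\rceil}$, up to logarithmic factors. In particular, with $\lfloor m/2\rfloor$ peers it suffices to know one number to precision of order $\gamma$, together with a bounded number of bits. With an unrestricted number of peers, the exponent is $1/2$.

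## Introduction

Ratings, opinions and sensor readings are useful only when the people who supply them report what they observed. Often nobody can check a report, and the collector has to pay for it by comparing it with other reports. This is the approach of *peer prediction* (Miller, Resnick, and Zeckhauser 2005).

Single-task mechanisms learn about the agents' beliefs in one of two ways. Some ask for them, as do the Bayesian truth serum (Prelec 2004) and its robust versions (Witkowski and Parkes 2012; Radanovic and Faltings 2013). *Minimal* mechanisms ask only for the signal, and must be given some knowledge in advance (Jurca and Faltings 2011; Radanovic and Faltings 2013).

The original peer prediction method is given every posterior belief. The *peer truth serum* (PTS) is given one distribution over the $m$ signal values (Faltings, Jurca, and Radanovic 2017). Kamble et al. (2015) show that for conditionally independent and identically distributed signals, the square roots of the agreement probabilities provide a suitable distribution. Hence $m-1$ numbers suffice, which is the best general bound known to us. Frongillo and Witkowski (2016) describe all one-peer minimal mechanisms as power diagrams.

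We also mention two related uses of additional reports. Several reference reports can lower the cost of a mechanism or deter collusion when beliefs are known (Jurca and Faltings 2006; 2009). Reports on other tasks can replace knowledge of beliefs (Dasgupta and Ghosh 2013), and recent work bounds the number of tasks required (Aznag et al. 2026; Kong 2026). We consider a single task.

Our starting point is the work of Radanovic and Faltings (2018) on *limited knowledge*. Their mechanism, AdaPTS, keeps a list of PTS payment functions that is fine enough to contain a truthful one, and searches it with a bandit algorithm. Their analysis holds the list fixed and lets the number of agents grow. We ask how long such a list has to be if it may contain arbitrary payment functions. The logarithm of this length is the number of bits that separates limited knowledge from sufficient knowledge.

**Contributions.** We determine the exponent of the shortest list in terms of the radius $\gamma$ of the truthful region of PTS. Below, $\tilde\Theta$ hides powers of $\log(1/\gamma)$.

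| Payment functions allowed | Length of the shortest list |
|---|---|
| PTS | $\Theta(\gamma^{-(m-1)})$ |
| One peer | $\tilde\Theta(\gamma^{-\lfloor m/2\rfloor})$ |
| $k$ peers, $k$ fixed | $\tilde\Theta(\gamma^{-\lceil\lfloor m/2\rfloor/k\rceil})$ |
| $k\ge\lfloor m/2\rfloor$ peers, $k$ fixed | $\Theta(\gamma^{-1})$ |
| Any number of peers | $\tilde\Theta(\gamma^{-1/2})$ |

Peers therefore substitute for knowledge, even though all of them observe the same task. The upper bounds rest on a parity argument about matchings, and the lower bounds hold for all payment functions of the stated type. Proofs omitted from the text are in the attachment.

## Formal Setting

We use the belief model of Radanovic and Faltings (2018). Signals take values in $\mathcal X=\{0,\dots,m-1\}$, where $m\ge2$. Given a state $\omega$, they are drawn independently from a distribution $\theta$, with $\theta_x=\Pr(x|\omega)$. A *belief model* $\mu$ is the distribution of $\theta$, and it is common to the agents.

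We fix $\kappa\in(0,1/m)$ and allow every $\mu$ supported on
$$\mathcal P_\kappa=\Big\{\theta:\ \sum_x\theta_x=1,\ \ \theta_x\ge\kappa\text{ for all }x\Big\}.$$
An agent with signal $x$ evaluates a function $f(\theta)$ by $\mathbb E_x[f]=\mathbb E[\theta_xf]/\mathbb E[\theta_x]$.

A *$k$-peer payment function* $\tau(y;y_1,\dots,y_k)$ depends on an agent's report $y$ and on the reports of $k$ peers. If the peers are honest, the expected payment for report $y$ given $\theta$ is
$$F_y(\theta)=\sum_{y_1,\dots,y_k}\tau(y;y_1,\dots,y_k)\,\theta_{y_1}\cdots\theta_{y_k}.$$
This is a homogeneous polynomial of degree $k$. Since $\sum_x\theta_x=1$, every polynomial of degree at most $k$ can be obtained in this way.

**Solution concept.** The *margin* of $(F_y)_{y\in\mathcal X}$ under $\mu$ is $\min_{x\ne y}\mathbb E_x[F_x-F_y]$. A payment function is strictly Bayesian-Nash incentive compatible (BNIC) if its margin is positive. Our lower bounds use the incentives of only one agent, so they also cover randomized payments and payments that differ between agents.

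**Granularity.** PTS with a fully mixed parameter $P$ pays $1/P(y)$ if the report $y$ matches that of one peer, and $0$ otherwise. Its *truthful region* is the set of $P$ for which it is BNIC. AdaPTS assumes a lower bound on the size of this region. We measure size by the Hilbert distance
$$\operatorname{dist}(P,P')=\max_{x,y}\log\frac{P(x)P'(y)}{P(y)P'(x)},$$
and let $\mathcal B_\gamma$ be the set of belief models whose truthful region contains an open ball of radius $\gamma$.

**Definition 1.** The *knowledge requirement* $N_k(\gamma)$ is the smallest length of a list of $k$-peer payment functions that contains a BNIC function for every $\mu\in\mathcal B_\gamma$.

Suppose that the designer is told which cell of a partition of $\mathcal B_\gamma$ contains $\mu$. In the terminology of Radanovic and Faltings, her knowledge is *limited* if no payment function is BNIC on the whole cell. Thus $N_k(\gamma)$ is the least number of cells for which this never happens.

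Throughout, we write
$$r=\lfloor m/2\rfloor,\qquad d=\lceil r/k\rceil,\qquad L=\log(1/\gamma).$$
Asymptotic notation refers to $\gamma\to0$, with constants depending on $m$, $k$ and $\kappa$. For $A\subseteq\mathcal X$, we put $\theta^A=\prod_{x\in A}\theta_x$ and $A+x=A\cup\{x\}$.

## Our Approach

### Using One Number Twice

We illustrate the idea with five signal values. Give each value $y$ a score $\ell(y)$, and let $T(x)$ be the expected score of a peer given signal $x$. Suppose that $T(0)<\dots<T(4)$.

A *bet at price $t$* pays $\pm(\ell(y_1)-t)$, where the agent's report selects the sign. Bets priced slightly below and slightly above $T(1)$ and $T(3)$ lead the five signals to five different choices of signs. Hence two numbers suffice, whereas PTS has four parameters.

Now take two peers, and let $T(x,x')$ be the expected score given two signals. Suppose that it is strictly increasing in each argument. Offer bets on the second peer at prices slightly below and above $T(1,3)$.

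- If these bets count only when the first peer reports $3$, they separate $\{0\}$, $\{1\}$ and $\{2,3,4\}$.
- If they count only when the first peer reports $1$, they separate $\{0,1,2\}$, $\{3\}$ and $\{4\}$.

Because $T(1,3)=T(3,1)$, one number does the work of two.

In general, the order of the signals changes with the reports on which we condition, so we cannot simply take every second signal. We will show that suitable prices exist nevertheless.

### Mechanism: Conditional Bets (CondBet)

A CondBet payment function is specified by a score $\ell$, a step $\eta$, and $d$ *base prices* $t_1,\dots,t_d\in\eta\mathbb Z$. For each unordered pair $p$ of signal values, it also has:

- a condition $A_p\subseteq\mathcal X$ with $|A_p|<k$;
- a price $t_p$ that differs from one of the base prices by $0$, $\pm\eta$ or $\pm2\eta$;
- a side $\sigma_p(y)\in\{-1,1\}$ for each report $y$.

The payment is
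$$\tau(y;y_1,\dots,y_k)=\sum_p\sigma_p(y)\cdot\mathbb 1\big[y_1,\dots,y_{|A_p|}\text{ list }A_p\text{ in increasing order}\big]\cdot\big(\ell(y_k)-t_p\big).$$
Writing $\ell(\theta)=\sum_x\ell(x)\theta_x$, we get $F_y=\sum_p\sigma_p(y)\,\theta^{A_p}(\ell(\theta)-t_p)$. The score will come from a finite set that depends only on $m$. Therefore only the base prices require more knowledge as $\gamma$ decreases.

## Analysis

We first describe $\mathcal B_\gamma$ and count the PTS functions needed to cover it. We then prove the combinatorial lemma that supplies the base prices, turn it into a list of payment functions, and show that no list can be much shorter.

### Size of the Truthful Region

Let $Q_{xy}=\mathbb E[\theta_x\theta_y]$ and $R_{xy}=\theta_x/(\theta_x+\theta_y)$. The center of the ball in the next lemma is the square-root rule of Kamble et al. (2015).

**Lemma 1.** *The largest radius of an open ball in the truthful region is $\min_{x\ne y}\frac12\log(Q_{xx}Q_{yy}/Q_{xy}^2)$, and it is attained at $P(x)\propto\sqrt{Q_{xx}}$. Furthermore:*

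1. *If $\mu\in\mathcal B_\gamma$, then $\operatorname{Var}R_{xy}\ge2\kappa^4\gamma$ for all $x\ne y$.*
2. *If $\operatorname{Var}R_{xy}\ge\gamma/(4\kappa^4)$ for all $x\neq y$, then $\mu\in\mathcal B_\gamma$.*

If $R_{xy}$ is constant, signals $x$ and $y$ induce the same posterior. Hence every stochastically relevant model, meaning one in which different signals induce different posteriors, belongs to some $\mathcal B_\gamma$.

**Proposition 1.** *The shortest list of PTS payment functions that contains a BNIC function for every $\mu\in\mathcal B_\gamma$ has length $\Theta(\gamma^{-(m-1)})$.*

### Existence of Separating Prices

The following lemma removes the monotonicity assumption from our example.

**Lemma 2.** *Let $k_1,\dots,k_d$ be positive integers with sum $r$, and let $T$ be any real function on the subsets of $\mathcal X$. There are sets $B_1,\dots,B_d$, with $|B_j|=k_j$, that have the following property. For all $x\ne y$, there are an index $j$ and a set $A\subseteq\mathcal X\setminus\{x,y\}$ of size $k_j-1$ such that $T(B_j)$ lies in the closed interval with endpoints $T(A+x)$ and $T(A+y)$.*

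*Proof.* Fix a total order $\preceq$ on the subsets along which $T$ is non-decreasing. Consider the matchings with $r$ edges in the complete graph on $\mathcal X$. Their number is $1\cdot3\cdots(2r-1)$ if $m=2r$, and $1\cdot3\cdots(2r+1)$ if $m=2r+1$. In both cases it is odd.

We process each such matching $M$ in $d$ rounds. In round $j$, call a set *available* if it consists of one endpoint from each of $k_j$ remaining edges. Select the $\preceq$-largest available set, and delete the edges that it meets. This assigns a sequence of $d$ sets to $M$. Some sequence $(B_1,\dots,B_d)$ is assigned to an odd number of matchings. Denote the set of these matchings by $\mathcal F$.

Suppose that the property fails for $x,y$, and let $\pi$ be the transposition of $x$ and $y$. For every set $B$ of size $k_j$, either $\pi B=B$, or $T(B)$ and $T(\pi B)$ lie strictly on the same side of $T(B_j)$. Consequently,
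$$\pi B_j=B_j,\qquad\text{and}\qquad B\preceq B_j\ \Rightarrow\ \pi B\preceq B_j. \tag{1}$$

Let $M\in\mathcal F$. We claim that $\pi M\in\mathcal F$. Suppose that before round $j$ the remaining edges of $\pi M$ are the images of the remaining edges of $M$, as is the case for $j=1$. Then the available sets of $\pi M$ are the images of those of $M$. By (1), the largest of them is again $B_j$. The deleted edges correspond under $\pi$, so the claim follows by induction.

Thus $\pi$ is an involution of $\mathcal F$. Since $|\mathcal F|$ is odd, it fixes some $M\in\mathcal F$. At most one vertex of $M$ is unmatched, so we may assume that $x$ is matched, say to $z$. If $z\ne y$, then $M=\pi M$ contains both $\{x,z\}$ and $\{y,z\}$, which is impossible. Hence $\{x,y\}\in M$.

Every edge is deleted in some round $j$. For the edge $\{x,y\}$, this means that $B_j$ contains exactly one of $x$ and $y$, contradicting $\pi B_j=B_j$. ∎

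### From Prices to Payments

We state the next step in a form that also applies to an unrestricted number of peers. A *probe* is a pair $(w,\ell)$ of continuous functions on $\mathcal P_\kappa$ with $w\ge0$ and $|\ell|\le1$. For CondBet, $w=1$ and $\ell$ is linear. Given a model with $\mathbb E[w]\ge1$, define
$$T(A)=\frac{\mathbb E[w\,\theta^A\ell]}{\mathbb E[w\,\theta^A]}. \tag{2}$$

A *triple* $(A,x,y)$ consists of signals $x\ne y$ and a set $A\subseteq\mathcal X\setminus\{x,y\}$. Let $D$ be the number of triples. The probe *$\eta$-resolves* $\mu$ if $\mathbb E[w]\ge1$ and $|T(A+x)-T(A+y)|\ge3\eta$ for every triple.

**Lemma 3.** *For every probe and every $\eta\in(0,1]$, there is a list of $O(\eta^{-d})$ families $(F_y)$ of the form*
$$F_y=\sum_p\sigma_p(y)\,w\,\theta^{A_p}(\ell-t_p),$$
*with conditions, prices and sides as in CondBet and $|t_p|\le1$, such that every model that the probe $\eta$-resolves has margin at least $2\kappa^m\eta$ under one of them. The implied constant depends only on $m$.*

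To find a probe, it is enough to treat the triples one at a time. For a triple $i=(A,x,y)$, let $R_i=R_{xy}$, and let $\nu_i$ be the distribution whose density with respect to $\mu$ is proportional to $w\,\theta^A(\theta_x+\theta_y)$.

**Lemma 4.** *Suppose that $\mathbb E[w]\ge1$ and that for each triple $i$ there is a continuous function $\ell_i$, with $|\ell_i|\le1$, such that $|\operatorname{Cov}_{\nu_i}(\ell_i,R_i)|\ge\rho>0$. Then there are integers $n_i\in\{0,\dots,D\}$ such that $(w,\ D^{-2}\sum_in_i\ell_i)$ is a probe that $\eta$-resolves $\mu$ for $\eta=\rho/(2D^2)$.*

### Limits of Short Lists

For the lower bound, we group the signals into $r$ pairs whose members are almost indistinguishable. Separating a pair imposes a narrow constraint on the belief model. We show that a payment function with $k$ peers faces at least $d$ independent constraints of this kind.

**Lemma 5.** *We have $N_k(\gamma)=\Omega((\gamma L)^{-d})$. We also have $N_k(\gamma)=\Omega(\gamma^{-1})$.*

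### Main Results

**Theorem 1.** *There is a list of $O(\gamma^{-d})$ CondBet payment functions, rescaled to take values in $[0,1]$, such that every $\mu\in\mathcal B_\gamma$ has margin $\Omega(\gamma)$ under one of them.*

*Proof.* Take $w=1$, a model $\mu\in\mathcal B_\gamma$, and a triple $i=(A,x,y)$. Write $\nu=\nu_i$, $R=R_i$, $\bar R=\mathbb E_\nu[R]$ and $Z=\theta_x+\theta_y$. The density of $\nu$ with respect to $\mu$ is at least $\kappa^m$, and $(1-\bar R)\theta_x-\bar R\theta_y=Z(R-\bar R)$. By Lemma 1,
$$(1-\bar R)\operatorname{Cov}_\nu(\theta_x,R)-\bar R\operatorname{Cov}_\nu(\theta_y,R)=\mathbb E_\nu[Z(R-\bar R)^2]\ge2\kappa^{m+1}\operatorname{Var}_\mu R\ge4\kappa^{m+5}\gamma.$$
Hence Lemma 4 applies with $\rho=4\kappa^{m+5}\gamma$ and with each $\ell_i$ a coordinate of $\theta$.

The resulting score is linear, has coefficients in $[0,1]$, and belongs to a fixed set of at most $(m(D+1))^D$ scores. Take the union of the lists of Lemma 3 over this set, with $\eta=\rho/(2D^2)$. It consists of $O(\gamma^{-d})$ CondBet functions, one of which has margin $\Omega(\gamma)$ under $\mu$. All payments lie in $[-m^2,m^2]$, so rescaling costs a constant factor. ∎

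Combining Theorem 1 with Lemma 5 gives the knowledge requirement.

**Theorem 2.** *For all $m\ge2$ and $k\ge1$, with $d=\lceil\lfloor m/2\rfloor/k\rceil$,*
$$\Omega\big((\gamma\log(1/\gamma))^{-d}\big)\le N_k(\gamma)\le O(\gamma^{-d}).$$
*If $k\ge\lfloor m/2\rfloor$, then $N_k(\gamma)=\Theta(1/\gamma)$.*

**Importance of the results.** The designer needs $d\log_2(1/\gamma)$ bits about the beliefs, up to an additive term $O(\log\log(1/\gamma))$. For five-star ratings, PTS needs a list of order $\gamma^{-4}$. The best one-peer list has order $\gamma^{-2}$ up to logarithms, and groups of three agents need order $\gamma^{-1}$. Restricting attention to one peer is harmless when beliefs are known, but for $m\ge4$ it increases the exponent of the knowledge requirement.

The saving does not weaken the worst-case order of the incentives. In the models used to prove Proposition 1, $\theta$ stays within $O(\sqrt\gamma)$ of its mean. For $k$-peer payments in $[0,1]$ and $f=F_x-F_y$, every signal $v$ then satisfies
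$$\mathbb E_v[f]-\mathbb E[f]=\operatorname{Cov}(\theta_v,f)/\mathbb E[\theta_v]=O(\gamma).$$
Twice the margin is at most $\mathbb E_x[f]-\mathbb E_y[f]$. So even a fully informed designer obtains only margin $O(\gamma)$ in these models.

## Additional Considerations

**Allowing Any Number of Peers.** For fixed $k$, the exponent never falls below $1$. It does so if $k$ may grow as $\gamma$ decreases. Let $N_\infty(\gamma)=\min_kN_k(\gamma)$.

**Theorem 3.** *For every $m\ge2$,*
$$\Omega(\gamma^{-1/2})\le N_\infty(\gamma)\le\gamma^{-1/2}\,(\log(1/\gamma))^{O(1)}.$$
*The constants depend only on $m$ and $\kappa$. The lower bound holds even if payments may depend on $\theta$ itself.*

**Allowing Non-strategic Reports.** Radanovic and Faltings let each agent report uniformly at random with probability $\epsilon<1$. Peer reports are then drawn from $(1-\epsilon)\theta+\epsilon/m$, which is an invertible affine image of $\theta$. If $\epsilon$ is known, the attainable functions $F_y$ are still exactly the polynomials of degree at most $k$. Hence $N_k(\gamma)$ is unchanged.

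**Allowing Rare Signals.** Some bound such as $\theta_x\ge\kappa$ is necessary for a finite list to exist. Let $m=2$, and let $\theta_1$ be uniform on $\{a,2a\}$. As $a\to0$, the radius in Lemma 1 tends to $\frac12\log(10/9)$. However, each of finitely many polynomials $F_1-F_0$ has constant sign for all sufficiently small positive $\theta_1$. None of the corresponding payment functions is BNIC when $a$ is small enough.

## Conclusion

We determined, up to logarithmic factors, how many belief classes the designer of a strictly truthful minimal mechanism must be able to tell apart. The exponent is $\lceil\lfloor m/2\rfloor/k\rceil$ with $k$ peers and $1/2$ with an unrestricted number, compared with $m-1$ for PTS. We have not closed the logarithmic gaps for $k<\lfloor m/2\rfloor$ or for unrestricted $k$, and our constants grow quickly with $m$.

Our lower bounds apply to any mechanism that, like AdaPTS, searches a fixed list for a BNIC function. Our upper bounds concern only the existence of the list. The search in AdaPTS also relies on the form of the non-truthful equilibria of PTS, and we have not analyzed those of CondBet. Finding a short list that can be searched in the same way is a natural next step.

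## ATTACHMENT: Trading Peers for Knowledge in Minimal Peer Prediction Mechanisms

### Proof of Lemma 1

Let $g_{xy}=\frac12\log(Q_{xx}Q_{yy}/Q_{xy}^2)$, and write $P(x)=\sqrt{Q_{xx}}\,e^{v_x}$. PTS is BNIC exactly when $Q_{xx}/P(x)>Q_{xy}/P(y)$ for all $x\ne y$. Equivalently, $|v_x-v_y|<g_{xy}$ for all $x\neq y$.

On an open ball of radius $\gamma$, the difference $v_x-v_y$ ranges over an open interval of length $2\gamma$. All these intervals are centered at $0$ when the center of the ball has constant $v$. This proves the first claim.

Write $R=R_{xy}$ and $Z=\theta_x+\theta_y$, and let primes denote an independent copy. Then
$$Q_{xx}Q_{yy}-Q_{xy}^2=\tfrac12\mathbb E[(\theta_x\theta'_y-\theta_y\theta'_x)^2]=\tfrac12\mathbb E[Z^2Z'^2(R-R')^2].$$
Since $2\kappa\le Z\le1$ and $\kappa^2\le Q_{xy}\le1$, we get
$$16\kappa^4\operatorname{Var}R\le e^{2g_{xy}}-1\le\kappa^{-4}\operatorname{Var}R.$$
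Part 1 follows from $e^a-1\ge a$. Part 2 follows from $\log(1+a)\ge a/2$ for $a\in[0,1]$. ∎

### Proof of Proposition 1

The $m-1$ numbers $\log\sqrt{Q_{xx}/Q_{00}}$, for $x\ne0$, lie in $[\log\kappa,-\log\kappa]$. Rounding them down to multiples of $\gamma$ gives a parameter at distance less than $\gamma$ from the center in Lemma 1. This proves the upper bound.

For the lower bound, fix $\kappa'\in(\kappa,1/m)$ and take $p\in\mathcal P_{\kappa'}$. Let $\theta=(1-\delta)p+\delta e_I$, where $I$ is drawn from $p$ and $e_I$ is the corresponding unit vector. Choose $\delta$ so that $\delta^2/(1-\delta^2)=b$, where $b=e^\gamma-1$. For small $\gamma$, we have $\theta\in\mathcal P_\kappa$, and
$$Q_{xy}=(1-\delta^2)p_xp_y+\delta^2p_x\mathbb 1_{x=y}.$$
Hence PTS is BNIC exactly when
$$\log\frac{P(x)p_y}{P(y)p_x}<\log(1+b/p_x)\qquad\text{for all }x\ne y.$$
The truthful region contains the ball of radius $\gamma$ around $p$, and it is contained in the ball of radius $b/\kappa$ around $p$. So all these models belong to $\mathcal B_\gamma$, and each $P$ serves a set of $p$ of volume $O(\gamma^{m-1})$. ∎

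### Proof of Lemma 3

The list contains every family of the stated form whose base prices lie in $\eta\mathbb Z\cap[-2,1]$. There are $O(\eta^{-d})$ choices of base prices, and the number of choices for everything else is bounded in terms of $m$.

Suppose that the probe $\eta$-resolves $\mu$. Write $r=k_1+\dots+k_d$ with $1\le k_j\le k$, and apply Lemma 2 to the function (2). Let $t_j$ be $T(B_j)$ rounded down to a multiple of $\eta$.

For a pair $p=\{x,y\}$, take $j$ and $A_p=A$ from Lemma 2. Let $[a,b]\subseteq[-1,1]$ be the interval with endpoints $T(A+x)$ and $T(A+y)$. It contains $T(B_j)$ and has length at least $3\eta$. Thus $[a+\eta,b-\eta]$ has length at least $\eta$ and contains a point within $\eta$ of $T(B_j)$. It therefore contains a multiple $t_p$ of $\eta$ within $2\eta$ of $T(B_j)$. In particular, $t_p-t_j\in\{0,\pm\eta,\pm2\eta\}$.

Put $h_p=w\,\theta^{A}(\ell-t_p)$. For $v\in\{x,y\}$,
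$$\mathbb E_v[h_p]=\frac{\mathbb E[w\,\theta^{A+v}]}{\mathbb E[\theta_v]}\,\big(T(A+v)-t_p\big).$$
The fraction is at least $\kappa^m$. So these two expectations have opposite signs and absolute values at least $\kappa^m\eta$.

For every $v\in\mathcal X$, let $\sigma_p(v)$ be the sign of $\mathbb E_v[h_p]$, taken to be $1$ at zero. Then
$$\mathbb E_x[F_x-F_y]=\sum_p\big(\sigma_p(x)-\sigma_p(y)\big)\,\mathbb E_x[h_p].$$
Every term is non-negative, and the term with $p=\{x,y\}$ is at least $2\kappa^m\eta$. ∎

### Proof of Lemma 4

For a triple $i=(A,x,y)$, the difference $\Lambda_i(\ell)=T(A+x)-T(A+y)$ is linear in $\ell$. With $\bar R=\mathbb E_{\nu_i}[R_i]$,
$$\Lambda_i(\ell)=\frac{\mathbb E_{\nu_i}[\ell R_i]}{\bar R}-\frac{\mathbb E_{\nu_i}[\ell(1-R_i)]}{1-\bar R}=\frac{\operatorname{Cov}_{\nu_i}(\ell,R_i)}{\bar R(1-\bar R)}.$$
Hence $|\Lambda_i(\ell_i)|\ge4\rho$.

Draw the $n_i$ independently and uniformly from $\{0,\dots,D\}$, and let $\ell=D^{-2}\sum_in_i\ell_i$. Clearly $|\ell|\le1$. Given the other coefficients, consecutive values of $n_i$ change $\Lambda_i(\ell)$ by a fixed step of size at least $4\rho/D^2$. So at most one value of $n_i$ gives $|\Lambda_i(\ell)|<2\rho/D^2$.

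By a union bound, the probability that this happens for some triple is at most $D/(D+1)<1$. For some choice of coefficients, all the differences therefore have absolute value at least $2\rho/D^2\ge3\eta$. ∎

### Proof of Lemma 5

We construct a random model in $\mathcal B_\gamma$ under which any fixed $k$-peer payment function is BNIC with probability $O((\gamma L)^d)$, and also with probability $O(\gamma)$. The lemma then follows by a union bound.

**The models.** Group the signals into classes $\{c^+,c^-\}$, for $c=1,\dots,r$. If $m$ is odd, the remaining signal forms class $r+1$. Given a distribution $z$ over the classes and numbers $S_1,\dots,S_r$, put
$$\theta_{c^\pm}=z_c(1\pm S_c)/2,$$
and give the remaining signal, if any, probability $z_{r+1}$.

Let $U$ be a small ball in the simplex of class distributions, centered at the one induced by uniform $\theta$. For $m=2$, it is a single point. Choose $U$ and $b\in(0,1/4]$ so that $\theta\in\mathcal P_\kappa$ whenever $z\in U$ and all $|S_c|\le2b$.

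Let $\alpha$ range over the exponent vectors of monomials of degree $k+1$ in $z$. These monomials are linearly independent on $U$, because a homogeneous polynomial that vanishes on $U$ vanishes on an open cone. Their Gram matrix under the uniform distribution on $U$ is thus invertible. By adding small combinations of them to the constant $1$, we obtain a fixed box $K$ with non-empty interior and, for each $u\in K$, a function $\varphi_u:U\to[1/2,3/2]$ with
$$\int_Uz^\alpha\varphi_u(z)\,dz=u_\alpha\qquad\text{for all }\alpha.$$
Here $dz$ is the uniform distribution on $U$.

Let $\xi_1,\dots,\xi_r$ be independent copies of a finitely supported variable whose first $k+1$ moments are those of a standard normal. Gauss–Hermite quadrature provides such a variable. It satisfies Stein's identity $\mathbb E[\xi\phi(\xi)]=\mathbb E[\phi'(\xi)]$ for all polynomials $\phi$ of degree at most $k$.

Put $\delta^2=\gamma/\kappa^4$. For $u\in K$ and $s\in[-b,b]^r$, the model $\mu_{u,s}$ draws $z$ with density proportional to $\varphi_u$ and, independently, sets $S=s+\delta\xi$. For small $\gamma$, it is supported on $\mathcal P_\kappa$.

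Two signals in the same class have $\operatorname{Var}R_{xy}=\delta^2/4=\gamma/(4\kappa^4)$. For signals in different classes, $R_{xy}$ is a non-constant function of $z$ for each $S\in[-2b,2b]^r$. By compactness, and since the density of $z$ is at least $1/3$, its variance is bounded below by a positive constant. Lemma 1 gives $\mu_{u,s}\in\mathcal B_\gamma$ for small $\gamma$. We draw $u$ and $s$ independently and uniformly.

**The constraints.** Fix a $k$-peer payment function. For $c\le r$, expand
$$z_c\,(F_{c^+}-F_{c^-})=\sum_\alpha z^\alpha\phi_{c,\alpha}(S),$$
and let $a_{c,\alpha}(s)=\mathbb E[\phi_{c,\alpha}(s+\delta\xi)]$. These polynomials have degree at most $k$. Each occurrence of $S_{c'}$ in $F_{c^+}-F_{c^-}$ comes with a factor $z_{c'}$. Therefore:

- (a) $a_{c,\alpha}=0$ unless $\alpha_c\ge1$;
- (b) $a_{c,\alpha}$ depends on $s_{c'}$ only if $\alpha_{c'}\ge1$;
- (c) $a_{c,\alpha}$ depends on $s_c$ only if $\alpha_c\ge2$.

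Let $G_c(u,s)=\sum_\alpha u_\alpha a_{c,\alpha}(s)$, and write $\partial_c$ for the derivative in $s_c$. By Stein's identity, $\mathbb E_{c^\pm}[F_{c^+}-F_{c^-}]$ is a positive multiple of $(1\pm s_c)G_c\pm\delta^2\partial_cG_c$. So BNIC requires
$$-\frac{\delta^2\partial_cG_c}{1+s_c}<G_c<\frac{\delta^2\partial_cG_c}{1-s_c},$$
and hence
$$|G_c|<2\delta^2\,|\partial_cG_c|\qquad\text{for }c=1,\dots,r. \tag{3}$$

We will use the following fact twice. A non-constant real polynomial $a$ with complex roots $\zeta$, counted with multiplicity, satisfies
$$\left|\frac{a'(t)}{a(t)}\right|\le\sum_\zeta\frac1{|t-\operatorname{Re}\zeta|}\qquad\text{for real }t. \tag{4}$$

Fix all parameters except $s_1$. By (4), condition (3) for $c=1$ confines $s_1$ to at most $k$ intervals of length $4k\delta^2$. This gives the bound $O(\gamma)$.

**Averaging over $u$.** Fix $s$. If all $\partial_ca_{c,\alpha}(s)$ vanish for some $c$, then (3) fails for every $u$. Otherwise, let $\alpha(c)$ maximize $|\partial_ca_{c,\alpha}(s)|$. By (c), $\alpha(c)$ has an entry of size at least $2$. Its entries sum to $k+1$, so its support contains at most $k$ classes.

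Since $(d-1)k<r$, we can successively choose $c_1,\dots,c_d\le r$ such that, with $\alpha^j=\alpha(c_j)$,
$$c_j\notin\operatorname{supp}\alpha^i\qquad\text{whenever }i<j. \tag{5}$$
As $K$ is bounded, (3) implies each of the events
$$E_j:\quad|G_{c_j}(u,s)|\le C\gamma\,|\partial_{c_j}a_{c_j,\alpha^j}(s)|.$$
Here $C$, like $C'$ below, does not depend on the payment function.

The coefficient of $u_{\alpha^j}$ in $G_{c_j}$ is $a_{c_j,\alpha^j}(s)$. Given all other coordinates of $u$, the probability of $E_j$ is therefore at most $\psi_{c_j,\alpha^j}(s)$, where
$$\psi_{c,\alpha}(s)=\min\left\{1,\ C'\gamma\,\frac{|\partial_ca_{c,\alpha}(s)|}{|a_{c,\alpha}(s)|}\right\}.$$
We set $\psi_{c,\alpha}=0$ when the numerator vanishes, and $\psi_{c,\alpha}=1$ when only the denominator does.

By (a) and (5), the events $E_{j+1},\dots,E_d$ do not depend on $u_{\alpha^j}$. Integrating over $u_{\alpha^1},u_{\alpha^2},\dots$ in this order gives
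$$\Pr(\text{BNIC}\mid s)\le\prod_{j=1}^d\psi_{c_j,\alpha^j}(s).$$

**Averaging over $s$.** The sequence $(c_j,\alpha^j)$ depends on $s$, but only boundedly many sequences satisfy (5). It suffices to bound the expected product for each fixed one.

By (b) and (5), the first $j-1$ factors do not depend on $s_{c_j}$. Fix all coordinates of $s$ except $s_{c_j}$. If $a_{c_j,\alpha^j}$ is then constant, the $j$-th factor is zero. Otherwise, by (4), its expectation is at most
$$\frac k{2b}\,\sup_{t_0\in\mathbb R}\int_{-b}^{b}\min\Big\{1,\frac{C'\gamma}{|t-t_0|}\Big\}\,dt=O(\gamma L).$$
Integrating over $s_{c_d},s_{c_{d-1}},\dots$ in this order gives the bound $O((\gamma L)^d)$. ∎

### Proof of Theorem 3

**Lower bound.** Take two states, with $\theta^{(0)}_x=1/m$ and $\theta^{(1)}_x=\beta e^{\delta x}/m$, where $\beta$ is a normalizing constant. Let the prior odds of the second state be $e^t$, with $t\in[0,1]$. Every $R_{xy}$ has variance $\Omega(\delta^2)$. By Lemma 1, all these models belong to $\mathcal B_\gamma$ for a suitable $\delta=O(\sqrt\gamma)$.

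The posterior odds after signal $x$ are $\beta e^{t+\delta x}$. Given any functions $(F_y)$, put $f=F_1-F_0$ and $\Phi(t)=f(\theta^{(0)})+\beta e^tf(\theta^{(1)})$. A positive margin requires $\Phi(t)<0<\Phi(t+\delta)$. Since $\Phi$ is monotone, this confines $t$ to an interval of length $\delta$. So at least $1/\delta$ payment functions are needed.

For the upper bound, we construct $L^{O(1)}$ probes such that every $\mu\in\mathcal B_\gamma$ is $\eta$-resolved by one of them, with $\eta=\Omega(\sqrt\gamma/L)$.

**The weights.** Let $\delta=\kappa^2\sqrt\gamma$ and $J=\lceil\log_2(1/\delta)\rceil$. Let $\chi_1,\dots,\chi_{32}$ be continuous non-negative functions on the circle $\mathbb R/4\mathbb Z$ that sum to $1$, each supported on an arc of length $1/4$.

Fix $\mu\in\mathcal B_\gamma$ and a pair $x<y$. Let $R=R_{xy}$, and let $R'$ be an independent copy. Lemma 1 gives $\mathbb E[(R-R')^2]\ge4\delta^2$. As $|R-R'|\le1$, it follows that $\Pr(|R-R'|\ge\delta)\ge3\delta^2$. So for some $j\in\{1,\dots,J\}$, the event $\mathcal E=\{1\le2^j|R-R'|\le2\}$ has probability at least $\delta^2/J$. Consequently, there are indices $a,b$ with
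$$\mathbb E\big[\chi_a(2^jR)\,\chi_b(2^jR')\,\mathbb 1_{\mathcal E}\big]\ge\frac{\delta^2}{1024J}.$$

Both $\chi_a(2^jR)$ and $\chi_b(2^jR)$ have mean at least $\delta^2/(1024J)$. Their arcs contain points at distance at least $1$, so the arcs are at distance at least $1/2$. Thus a value of $R$ at which the first function is positive differs by at least $2^{-j-1}\ge\delta/4$ from any value at which the second is positive.

Multiply each of the two functions by a power of two, with exponent between $0$ and $O(L)$, so that its mean lies in $[1,2)$. Let $w$ be the sum of the resulting functions over all pairs. Then $1\le\mathbb E[w]\le2m^2$, and $w$ belongs to a fixed set of $L^{O(1)}$ functions.

For each triple $i$, the distribution $\nu_i$ gives probability at least $\kappa^m/(2m^2)$ to each of the two positivity sets constructed for its pair. For independent copies under $\nu_i$, we therefore have
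$$\mathbb E\,|R_i-R_i'|=\Omega(\sqrt\gamma). \tag{6}$$

**The scores.** We use the classical series $\sum_{h\ge1}\sin(hv)/h=(\pi-v)/2$, valid for $0<v<2\pi$, and sample its frequencies. Let $H=\lceil1/\gamma\rceil$ and $\lambda=\sum_{h\le H}1/h=O(L)$.

For $v\in[2\pi/H,1]$, summation by parts bounds the tail beyond $H$ by
$$\frac1{(H+1)\sin(v/2)}\le\frac\pi{Hv}\le\frac12.$$
Hence $\sum_{h\le H}\sin(hv)/h\ge1/2$ on this interval.

Draw $h_1,\dots,h_n$ independently from $\{1,\dots,H\}$, choosing $h$ with probability $1/(\lambda h)$. The average $\frac1n\sum_q\sin(h_qv)$ is $H$-Lipschitz in $v$, and its mean is at least $1/(2\lambda)$ on the interval. Apply Hoeffding's inequality, with deviation $1/(8\lambda)$, on a grid of mesh $1/(8H\lambda)$. For some $n=O(L^3)$, this yields frequencies whose average is at least $1/(4\lambda)$ on the whole interval. We fix them, independently of $\mu$. Then
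$$\frac1n\sum_{q=1}^nv\sin(h_qv)\ge\frac{|v|}{4\lambda}-\frac{4\pi}H\qquad\text{for all }|v|\le1.$$
For $|v|<2\pi/H$, this holds because the left side is at least $-2\pi/H$.

Fix a triple $i$, write $R=R_i$, and take expectations under $\nu_i$. Substituting $v=R-R'$ and using (6), we find a frequency $h=h_q$ with
$$\mathbb E[(R-R')\sin(h(R-R'))]=\Omega(\sqrt\gamma/L).$$
The left side equals
$$2\operatorname{Cov}(R,\sin hR)\,\mathbb E[\cos hR]-2\operatorname{Cov}(R,\cos hR)\,\mathbb E[\sin hR].$$
So Lemma 4 applies with $\rho=\Omega(\sqrt\gamma/L)$, and with each $\ell_i$ among the $O(L^3)$ functions $\sin(h_qR_{xy})$ and $\cos(h_qR_{xy})$. The resulting probe belongs to a fixed set of $L^{O(1)}$ probes.

**The list.** Apply Lemma 3 with $k=r$, so that $d=1$, to each of these probes. This gives $\gamma^{-1/2}L^{O(1)}$ families of continuous functions, and every $\mu\in\mathcal B_\gamma$ has margin at least $2\kappa^m\eta$ under one of them.

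By the Weierstrass theorem, we can replace each of these finitely many functions by a polynomial within $\kappa^m\eta/2$ of it on $\mathcal P_\kappa$. The margins remain positive. The polynomials are realized by payment functions whose number of peers is their largest degree. ∎
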